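# Doubling the Setups: An Approximate Description of the Capacitated Lot Size Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

Cutting plane methods for multi-item lot sizing replace the convex hull of each item's production plans by a family of valid inequalities. We ask how much this replacement can lose. For the single item problem with arbitrary production capacities and storage bounds, we show that if a point (x, y) of the linear programming relaxation satisfies a known family of submodular inequalities, then (x, min{1, 2y}) lies in the convex hull. The production quantities do not change. Consequently, when costs are nonnegative and items are linked only through their production quantities, these inequalities give at least half of the bound obtainable from all single item inequalities together. The factor 2 is best possible.

We also examine the facets of Leung, Magnanti and Vachani, which apply to constant capacity without storage bounds. For one item, T periods and any nonnegative production, holding and setup costs, at most 3T of their inequalities, chosen in advance, give at least half of the optimal cost. With two items and five periods, their whole family can give an arbitrarily small fraction of the bound from the single item hulls.

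## 1. Introduction and Motivation

Valid inequalities for the single item lot size problem are studied mainly for use in larger models. Leung, Magnanti and Vachani (1989) derived a class of facets for the constant capacity problem, which they labeled (f), and added them item by item to a model with shared capacity. On their test problems, these inequalities removed most of the integrality gap. The inequalities do not, however, describe the single item polytope. This paper asks how much more the rest of that polytope could contribute.

Bounding the single item integrality gap does not answer this question. Such a bound allows the rounded solution to carry more inventory than the fractional one, and in a multi-item model the capacity needed to build that inventory may belong to another item. We need to know how far the setup variables must be raised to reach the convex hull *while the production quantities stay fixed*.

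We obtain three results.

1. **Doubling suffices for the pack inequalities.** The pack inequalities are a subfamily of the submodular inequalities of Wolsey (1989). If a fractional solution satisfies them, then doubling its setup variables, with truncation at 1, places it in the convex hull (Theorem 4.1). Capacities and storage bounds may vary arbitrarily over time. When setup costs are nonnegative and items interact only through production quantities, all other single item cuts can therefore raise the bound by at most $\sum s_{it}\min\{y^*_{it},1-y^*_{it}\}$, where $s$ is the setup cost and $y^*$ is the optimal fractional setup vector (Theorem 6.1).

2. **For one item, the inequalities (f) are within a factor 2 of the optimum.** This holds for constant capacity, unbounded storage and all nonnegative linear costs. It needs at most $3T$ inequalities, which can be found in $O(T^2)$ operations without solving a linear program (Theorem 4.2).

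3. **For two items, the inequalities (f) have no guarantee relative to the single item hulls.** Adding the pack inequalities restores the factor 2, and no smaller factor holds even with both families present (Theorem 6.2).

Section 2 reviews earlier work and Section 3 states the model. Section 4 proves the single item results, and Section 5 treats separation. Section 6 turns to several items.

## 2. Previous Contributions

### Polyhedral Structure of Lot Size Problems

Barany, Van Roy and Wolsey (1984) described the convex hull of the uncapacitated problem. For the capacitated problem, Pochet (1988), Leung, Magnanti and Vachani (1989), and Atamtürk and Muñoz (2004) found classes of facets. Wolsey (1989) derived inequalities for fixed charge networks from the submodularity of maximum flow values. Atamtürk, Küçükyavuz and Tezel (2017) made these explicit on paths, as path cover and path pack inequalities. The inequalities that we use come from this work; our contribution is the analysis of their strength.

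For constant capacity, Pochet and Wolsey (1993) gave a compact extended formulation and a larger class of inequalities, which Günlük and Pochet (2001) explained by mixing. Mixing inequalities solve the problem when costs offer no speculative motive for early production (Pochet and Wolsey, 1994, 2006), but they do not describe the polytope in general. With varying capacities the problem is NP-hard (Florian, Lenstra and Rinnooy Kan, 1980). It admits a fully polynomial approximation scheme (van Hoesel and Wagelmans, 2001), so our interest is in the relaxations rather than in approximation algorithms as such.

### Worst Case Strength of Valid Inequalities

Goemans (1995) compared classes of inequalities by the largest improvement that they can make to a bound. Carr, Fleischer, Leung and Phillips (2000) showed that knapsack cover inequalities have integrality gap 2 for the minimum knapsack problem.

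The closest earlier work is that of Carnes and Shmoys (2015). They proved a factor 2 for two models: a single demand with unit production costs, and lot sizing with varying capacities and holding costs, formulated in facility location variables. Theorem 4.1 gives one guarantee that covers both models. It also permits arbitrary production costs together with many demands and storage bounds, uses only the original variables, and applies the factor to the setup costs alone. We know of no earlier guarantee of this last kind for capacitated lot sizing.

Levi, Lodi and Sviridenko (2008) and Li (2017) obtained factors 2 and 10, for uniform and nonuniform capacities, when several items share one setup. Both bounds multiply the holding cost as well. Fielbaum, Morales and Verschae (2020) treated covering problems with nonlinear costs in an extended space.

Our proofs use several established ideas. We sweep a price level, as Levi, Roundy and Shmoys (2006) did for uncapacitated lot sizing. We charge marginal values and then delete in reverse order, as Fujito (1999) did for submodular covering. We rescale one part of the objective, as Jain and Vazirani (2001) did for facility location. The structural fact that makes these ideas work here is Lemma 4.1.

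## 3. Problem Description

Write $[u,v]=\{u,\dots,v\}$, $d_{uv}=\sum_{t=u}^v d_t$ and $x(A)=\sum_{t\in A}x_t$. Empty sums are zero. The data are demands $d_t\ge0$, capacities $C_t>0$, storage bounds $U_t\in[0,\infty]$, and nonnegative production, holding and setup costs $c_t,h_t,s_t$. Let $I_t=x([1,t])-d_{1t}$ be the inventory at the end of period $t$, and let $V(x)=\sum_t(c_tx_t+h_tI_t)$ be the variable cost.

**CLSP**

$$\text{Minimize}\quad V(x)+s\cdot y \tag{3.1}$$

$$\text{subject to}\quad 0\le I_t\le U_t\ \ (t<T),\qquad I_T=0, \tag{3.2}$$

$$0\le x_t\le C_ty_t,\qquad 0\le y_t\le1\qquad\forall t, \tag{3.3}$$

$$y_t\text{ integer}\qquad\forall t. \tag{3.4}$$

We call a feasible solution a *plan*, and we assume that one exists. Let $\mathcal P$ be the polytope defined by (3.2) and (3.3), and let $\mathcal H$ be the convex hull of the plans. The *basic model* is the case with $C_t=C$ and $U_t=\infty$ for all $t$. Its plans are those studied by Leung, Magnanti and Vachani.

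For a set $A$ of periods, let $\varphi(A)$ be the largest amount of demand that production in $A$ can serve. This is a maximum flow value. The source has an arc of capacity $C_t$ to each $t\in A$. Each period $t$ has an arc of capacity $d_t$ to the sink and, if $t<T$, an arc of capacity $U_t$ to $t+1$. Letting $W$ be the set of periods on the sink side of a cut, we have

$$\varphi(A)=\min_{W\subseteq[1,T]}\Big\{C(A\cap W)+\sum_{t\notin W}d_t+\sum_{t\notin W,\ t+1\in W}U_t\Big\}. \tag{3.5}$$

Without storage bounds, only the sets $W=[1,j]$ give finite cuts, so

$$\varphi(A)=\min_{0\le j\le T}\{C(A\cap[1,j])+d_{j+1,T}\}. \tag{3.6}$$

Let $\rho_t(A)=\varphi(A\cup\{t\})-\varphi(A)$. We use two standard facts about flows with several sources (Megiddo, 1974).

- The function $\varphi$ is nondecreasing and submodular. That is, $\rho_t(A)\ge\rho_t(A')\ge0$ whenever $A\subseteq A'$.
- For any ordering of a set $Y$, some maximum flow for $Y$ has $x(A)=\varphi(A)$ for every initial segment $A$ of the ordering. If $\varphi(Y)=d_{1T}$, this flow is a plan with setups in $Y$.

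## 4. An Approximate Description of the Single Item Polytope

For disjoint sets of periods $F$ and $R$, the *pack inequality* is

$$x(F\cup R)\le\varphi(F)+\sum_{t\in R}\rho_t(F)\,y_t. \tag{g}$$

It is valid because a plan with setup set $Y$ satisfies

$$x(F\cup R)\le\varphi(F\cup(R\cap Y))\le\varphi(F)+\sum_{t\in R\cap Y}\rho_t(F).$$

For the basic model, let $u\le v$, $Q\subseteq[u,v]$, $N=\lceil d_{uv}/C\rceil$ and $r=d_{uv}-C(N-1)$. The inequality of Leung, Magnanti and Vachani is

$$I_{u-1}+x(Q)+\sum_{t\in[u,v]\setminus Q}\min\{r,d_{tv}\}\,y_t\ \ge\ rN. \tag{f}$$

Its validity depends only on the constraints of periods $1,\dots,v$.

To compare the two families, let $v$ attain the minimum in (3.6) for $F$. Then $\rho_t(F)=0$ for $t>v$, while for $t\le v$ outside $F$,

$$\rho_t(F)=\min\Big\{C_t,\ \min_{1\le i\le t}\big[d_{iv}-C(F\cap[i,v])\big]\Big\}.$$

Thus (f) limits a coefficient by the remaining demand, whereas (g) limits it by the remaining demand net of the capacity in $F$.

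For example, take $C=10$ and $d=(0,2,10,1,10)$. Inequality (f) with $u=2$, $v=5$ and $Q=\emptyset$ reduces, when $y_2=y_4=1$, to

$$x_1+3y_3+3y_5\ge3.$$

Inequality (g) with $F=\{2,4\}$ and $R=\{3,5\}$ is equivalent to

$$x_1+3y_3+y_5\ge3.$$

The second inequality recognizes that two of the three missing units are needed before period 5. Section 6 shows that this difference can be decisive.

**Theorem 4.1.** *Let the capacities and storage bounds be arbitrary. If $(x,y)\in\mathcal P$ satisfies all inequalities (g), then $(x,\bar y)\in\mathcal H$, where $\bar y_t=\min\{1,2y_t\}$.*

**Theorem 4.2.** *Consider the basic model with nonnegative costs $c,h,s$. In $O(T^2)$ arithmetic operations one can find a plan and at most $3T$ inequalities (f) with the following property. The plan costs at most twice the minimum of (3.1) over the points of $\mathcal P$ that satisfy these inequalities.*

Both theorems follow from one procedure. We first bound the marginal values of a set of periods none of which is superfluous. We then write the variable cost as an integral over price levels. The procedure sweeps these levels and builds a plan together with a lower bound.

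### Irredundant Sets

Call $Z$ *irredundant over* $F$ if $Z\cap F=\emptyset$ and $\rho_t((F\cup Z)\setminus\{t\})>0$ for every $t\in Z$.

**Lemma 4.1.** *Let $Z$ be irredundant over $F$, and let $\gamma=\varphi(F\cup Z)-\varphi(F)$.*

*(a) $\sum_{t\in Z}\rho_t(F)\le2\gamma$.*

*(b) If there are no storage bounds and $\ell$ is the last period of $Z$, then $C(Z\setminus\{\ell\})\le\gamma$.*

**Proof.** Suppose that $\rho_t(A)>0$. Then every minimizer $W$ in (3.5) for $A$ contains $t$, since otherwise $W$ would have the same value for $A\cup\{t\}$. We use this observation in both parts.

(a) List $Z$ in time order, and assign its members alternately to $Z_1$ and $Z_2$. Let $X\subseteq Z_1$. For each $t\in Z_2$, submodularity gives

$$\rho_t(F\cup X)\ge\rho_t((F\cup Z)\setminus\{t\})>0.$$

Hence, for every such $X$, we may impose $W\supseteq Z_2$ when computing $\varphi(F\cup X)$.

The expression in (3.5) couples only consecutive periods. Once $Z_2$ is fixed in $W$, the minimum is therefore a constant plus a sum of independent minima, one for each maximal interval of $[1,T]\setminus Z_2$. Each of these intervals contains at most one member of $Z_1$, and its minimum depends on $X$ only through that member. It follows that

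$$\varphi(F\cup X)-\varphi(F)=\sum_{t\in X}\rho_t(F)\qquad\text{for all }X\subseteq Z_1.$$

Taking $X=Z_1$ gives $\sum_{t\in Z_1}\rho_t(F)\le\gamma$. The same argument applies to $Z_2$.

(b) Let $A=(F\cup Z)\setminus\{\ell\}$, and let $j$ attain the minimum in (3.6) for $A$. Since $\rho_\ell(A)>0$, we have $j\ge\ell$. Therefore

$$\varphi(F\cup Z)\ge\varphi(A)=C(Z\setminus\{\ell\})+C(F\cap[1,j])+d_{j+1,T}\ge C(Z\setminus\{\ell\})+\varphi(F).\qquad\blacksquare$$

### Price Levels

Let $H_t=h_1+\dots+h_{t-1}$, $a_t=c_t-H_t$ and $\mu_0=-H_T$. For a *level* $\mu\ge\mu_0$, define

$$S(\mu)=\{t:a_t\le\mu\},\qquad u(\mu)=\min\{t:-H_t\le\mu\}.$$

Since $c\ge0$, we have $S(\mu)\subseteq[u(\mu),T]$.

**Lemma 4.2.** *If $x([1,T])=d_{1T}$ and $\bar\mu\ge\max\{0,a_1,\dots,a_T\}$, then*

$$V(x)=\int_{\mu_0}^{\bar\mu}\big[d_{u(\mu),T}-x(S(\mu))\big]\,d\mu.$$

**Proof.** Substituting $I_t=\sum_{i>t}(d_i-x_i)$ gives $V(x)=\sum_t(a_tx_t+H_td_t)$. The integral equals $\sum_t d_t(\bar\mu+H_t)-\sum_t x_t(\bar\mu-a_t)$, and the terms in $\bar\mu$ cancel. ■

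### The Procedure

**Step 1 (sweep).** Raise $\mu$ continuously from $\mu_0$. Each period accumulates a payment, initially zero. Period $t$ is *opened* at the first level $\mu_t$ at which $t\in S(\mu_t)$ and its payment equals $s_t$. Simultaneous openings are ordered arbitrarily. Let $F(\mu)$ be the set of periods opened at levels up to and including $\mu$, and define the shortfall

$$\Delta(\mu)=d_{u(\mu),T}-\varphi(F(\mu))\ge0.$$

We omit the argument $\mu$ when the level is fixed. Only periods in $S\setminus F$ receive payments. Their rates $q_t$ per unit increase in $\mu$ follow one of two rules.

- *Rule A.* Set $q_t=\rho_t(F)$.
- *Rule B (basic model only).* Let $v$ attain the minimum in (3.6) for $F$. Set $q_t=\min\{C,\Delta\}$ if $t\le v$, and $q_t=0$ otherwise.

Stop at the first level $\bar\mu$ at which $S=[1,T]$, $u=1$ and $\Delta=0$.

**Step 2 (deletion).** Start with $Y=F(\bar\mu)$, and examine the opened periods in reverse order of opening. Delete $t$ from the current set $Y$ if

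$$\rho_t\big((Y\cap S(\mu_t))\setminus\{t\}\big)=0.$$

**Step 3 (production).** Order the final set $Y$ by nondecreasing $a_t$. Let $\hat x$ be the corresponding maximum flow from Section 3, and let $\hat y$ be the incidence vector of $Y$. Thus $\hat x(S(\mu))=\varphi(Y\cap S(\mu))$ for every $\mu$.

The rates need to be updated only when $\mu$ reaches some $a_t$ or $-H_t$, or when a period is opened. The sweep therefore consists of at most $3T$ intervals with constant data.

The sweep also terminates. Suppose that $S=[1,T]$, $u=1$ and $\Delta>0$. Feasibility gives $\varphi([1,T])=d_{1T}>\varphi(F)$, so submodularity gives a period $t$ with $\rho_t(F)>0$. This period has a positive rate under either rule, and so another opening occurs.

One forward and one backward pass through (3.5) give the best cut with each period on either side. They yield $\varphi(F)$ and all $\rho_t(F)$ in $O(T)$ operations. The whole procedure thus takes $O(T^2)$ operations.

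From now on, $Y$ denotes the final set. Define

$$Z(\mu)=(Y\cap S(\mu))\setminus F(\mu),\qquad L=\int_{\mu_0}^{\bar\mu}\Delta(\mu)\,d\mu.$$

**Lemma 4.3.** *At every level $\mu\in[\mu_0,\bar\mu]$, the set $Z$ is irredundant over $F$, and $\varphi(Y\cap S)=\varphi(F\cup Z)$. In particular, $(\hat x,\hat y)$ is a plan.*

**Proof.** Let $t\in Z$, so that $\mu_t>\mu$, and let $Y'$ be the current set when Step 2 examines $t$. No member of $F$ has yet been examined, and no member of $Z$ is ever deleted. Hence $F\cup Z\subseteq Y'\cap S(\mu_t)$. Since $t$ is retained, submodularity gives $\rho_t((F\cup Z)\setminus\{t\})>0$.

Next consider the moment at which Step 2 has examined exactly the periods opened above level $\mu$. The current set then meets $S(\mu)$ in $F\cup Z$. Any period $t$ deleted afterwards has $\mu_t\le\mu$, and so $S(\mu_t)\subseteq S(\mu)$. If $Y'$ is the current set just before this deletion, submodularity gives $\rho_t((Y'\cap S(\mu))\setminus\{t\})=0$. The deletion therefore leaves $\varphi(Y'\cap S(\mu))$ unchanged, which proves the equation.

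At $\mu=\bar\mu$, the equation reads $\varphi(Y)=d_{1T}$. ■

**Lemma 4.4.** *Under Rule A, $2V(\hat x)+s\cdot\hat y\le2L$. Under Rule B, $V(\hat x)+s\cdot\hat y\le2L$.*

**Proof.** Let $\gamma(\mu)=\varphi(F\cup Z)-\varphi(F)$. Lemmas 4.2 and 4.3 give

$$V(\hat x)=L-\int\gamma\,d\mu.$$

Each member of $Y$ has been paid exactly its setup cost, and it receives payments only while it belongs to $Z(\mu)$. Hence

$$s\cdot\hat y=\int\sum_{t\in Z}q_t\,d\mu.$$

Under Rule A, Lemma 4.1(a) bounds this integrand by $2\gamma$.

Under Rule B, the last period of $Z$ has rate at most $\Delta$, and each other period has rate at most $C$. Lemma 4.1(b) then bounds the integrand by $\Delta+\gamma$. Substituting these bounds gives the two claims. ■

**Lemma 4.5.** *Under Rule A, the sweep identifies at most $3T$ inequalities (g) such that $V(x)+s\cdot y\ge L$ for every $(x,y)\in\mathcal P$ that satisfies them. Under Rule B, the same holds with inequalities (f).*

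**Proof.** The total payment to period $t$ never exceeds $s_t$. By Lemma 4.2, it therefore suffices to show at each level that

$$d_{uT}-x(S)+\sum_{t\in S\setminus F}q_ty_t\ \ge\ \Delta. \tag{4.1}$$

Under Rule A, this is exactly (g) with $R=S\setminus F$.

Under Rule B, note that $d_{uT}-x(S)=I_{u-1}+x([u,T]\setminus S)\ge0$. This settles the case $\Delta=0$. If $\Delta>0$, then (3.6) gives $v\ge u$ and $\Delta=d_{uv}-C|F'|$, where $F'=F\cap[u,v]$. Put $Q=[u,v]\setminus S$ and $R=(S\cap[u,v])\setminus F$. Inequality (4.1) follows from

$$I_{u-1}+x(Q)+\min\{C,\Delta\}\,y(R)\ge\Delta. \tag{4.2}$$

If $\Delta\ge C$, then (4.2) follows from $I_{u-1}+x([u,v])\ge d_{uv}$ and (3.3).

If $\Delta<C$, then the interval $[u,v]$ has $r=\Delta$ and $N=|F'|+1$. Inequality (f) for $u,v,Q$ gives

$$I_{u-1}+x(Q)+\Delta\,y(F'\cup R)\ge\Delta(|F'|+1).$$

Since $y(F')\le|F'|$, this yields (4.2).

Under either rule, each interval of the sweep needs at most one inequality. ■

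**Proof of Theorem 4.1.** Suppose that $(x,2y)\notin\mathcal H+\mathbb R^{2T}_+$. A separating hyperplane then gives $p\ge0$ and $s\ge0$ such that

$$p\cdot x+2s\cdot y<p\cdot x'+s\cdot y'\qquad\text{for every plan }(x',y').$$

Run the procedure under Rule A with $c=p/2$, $h=0$ and setup costs $s$. Lemmas 4.4 and 4.5 give a plan with

$$p\cdot\hat x+s\cdot\hat y\ \le\ 2L\ \le\ p\cdot x+2s\cdot y, \tag{4.3}$$

which is a contradiction.

Hence some $(x'',y'')\in\mathcal H$ has $x''\le x$ and $y''\le2y$. Both production vectors sum to $d_{1T}$, so $x''=x$. Also $y''\le\bar y$. Adding a setup to a plan gives another plan, so by convexity we can raise the coordinates of $y''$ to those of $\bar y$, one at a time, without leaving $\mathcal H$. ■

**Proof of Theorem 4.2.** Run the procedure under Rule B, and apply Lemmas 4.4 and 4.5. ■

**Remark 4.1.**

(a) Suppose that $C_t\ge d_{tT}$ for all $t$ and that storage is unbounded. An irredundant set then has at most one member, so the factor 2 in Lemma 4.1(a), and in Theorem 4.1, becomes 1. The inequalities (g) are then of the type found by Barany, Van Roy and Wolsey, and the argument recovers their convex hull theorem.

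(b) In the basic model, fix a set $S$ and let $z=x([1,T]\setminus S)$. By (3.6), every inequality (g) with $F\cup R=S$, written in terms of $z$, is valid for

$$\{(z,y): z\ge0,\ \ z+C\,y(S\cap[1,j])\ge d_{1j}\ \ \forall j,\ \ y\text{ binary}\}.$$

The convex hull of this set is described by its linear constraints, the bounds on $y$ and the mixing inequalities (Pochet and Wolsey, 2006, Chapter 9). Theorem 4.1 therefore also holds with the mixing inequalities of these sets in place of (g).

## 5. Separation Problem

There are exponentially many inequalities (g). We do not give an exact separation algorithm for them, but the guarantee of Theorem 4.1 does not require one. The following argument adapts the method of Carr and Vempala (2002).

**Proposition 5.1.** *For rational data and a rational point $(x^*,y^*)\in\mathcal P$, a polynomial time algorithm finds either an inequality (g) violated by $(x^*,y^*)$, or a convex combination of plans with production vector $x^*$ and setup vector at most $2y^*$.*

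**Proof.** Apply the ellipsoid method to the following system in $(p,s,\theta)$:

$$p\ge0,\qquad s\ge0,\qquad p\cdot x^*+2s\cdot y^*\le\theta-1, \tag{5.1}$$

$$p\cdot\hat x+s\cdot\hat y\ge\theta\qquad\text{for every plan that Step 3 can produce}. \tag{5.2}$$

The coordinates of $\hat x$ are differences of values of $\varphi$, so each constraint has polynomial encoding length.

At a trial point that satisfies (5.1), run the procedure under Rule A with costs $(p/2,0,s)$. Its event levels solve a triangular linear system with entries of polynomial length, so the run takes polynomial time. Test the at most $3T$ resulting inequalities at $(x^*,y^*)$, and stop if one is violated. Otherwise (4.3) holds for $(x^*,y^*)$, and the plan found gives a constraint (5.2) that cuts off the trial point.

No trial point is ever accepted. Unless it stops with a violated inequality, the ellipsoid method therefore generates polynomially many constraints (5.2) that are inconsistent with (5.1); see Grötschel, Lovász and Schrijver (1988, Chapter 6). By the separation argument used for Theorem 4.1, some convex combination of the generated plans is at most $(x^*,2y^*)$. Linear programming finds it, and its production vector must equal $x^*$. ■

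## 6. The Multiple Item Problem

Let each item $i$ have its own copy of CLSP, and minimize the sum of the item costs. Leung, Magnanti and Vachani link the items by the constraints

$$\sum_i x_{it}\le C\qquad\forall t. \tag{6.1}$$

Let $v(f)$, $v(g)$ and $v(f,g)$ be the values of the linear programming relaxation after all inequalities of the indicated families have been added for every item. Let $v(\mathcal H)$ be the value when each item is restricted to its own convex hull. No collection of single item inequalities can give a bound above $v(\mathcal H)$.

**Theorem 6.1.** *Let the items have arbitrary capacities and storage bounds and nonnegative costs. Let them be linked by (6.1), or by any other linear constraints on the production variables alone. If $(x^*,y^*)$ attains $v(g)$, then*

$$v(g)\ \le\ v(\mathcal H)\ \le\ v(g)+\sum_{i,t}s_{it}\min\{y^*_{it},\,1-y^*_{it}\}\ \le\ 2v(g).$$

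**Proof.** The first inequality holds because (g) is valid. For the others, apply Theorem 4.1 to each item. The linking constraints remain satisfied because $x^*$ is unchanged. Each setup variable increases by $\min\{y^*_{it},1-y^*_{it}\}\le y^*_{it}$. ■

**Theorem 6.2.** *Let $\delta=1/k$ for an integer $k\ge3$. There are feasible instances with two items of the basic model, linked by (6.1) and having only nonnegative, time-varying setup costs, such that*

*(a) $T=5$, $v(\mathcal H)\ge1$ and $v(f)\le\delta+\delta^2+\delta^3$;*

*(b) $T=k+4$, $v(\mathcal H)\ge2$ and $v(f,g)\le1+\delta+\delta^2+\delta^3$.*

*Hence no constant multiple of $v(f)$ bounds $v(\mathcal H)$. Moreover, the factor 2 in Theorems 4.1 and 6.1 cannot be reduced, even with constant capacity and all inequalities (f) added.*

**Proof.** The two instances share one construction. We describe it, bound $v(\mathcal H)$, and then exhibit a fractional solution and check the inequalities.

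*The instances.* Let $C=1$, $\varepsilon=\delta^3$, $\varepsilon'=(1+\delta)\varepsilon$ and $B=[4,T]$. The second item has demand $1-\varepsilon$ in period 1, no other demand and no costs. We give it an integer plan, and its only effect is to impose $x_1\le\varepsilon$ on the first item. All remaining notation refers to the first item.

The nonzero demands are

$$d_2=\varepsilon,\qquad d_3=1,\qquad d_{T-1}=\delta\varepsilon,\qquad d_T=1.$$

The setup costs are $s_1=s_2=0$ and $s_3=1+1/\delta$. In (a), $s_4=0$ and $s_5=1$. In (b), $s_t=1$ for all $t\in B$. Producing each demand in its own period is feasible.

*The hull bound.* Every plan satisfies the two-term mixing inequality

$$x_1\ge\varepsilon(1-y_3)+\delta\varepsilon\,(2-y_3-y(B)). \tag{6.2}$$

To check this, note that demand through period 3 gives $x_1\ge\varepsilon(1-y_3)$. This proves (6.2) when $y_3+y(B)\ge2$. Total demand gives $x_1\ge\varepsilon'+1-y_3-y(B)$, which proves it when $y_3+y(B)$ is 0 or 1.

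Together with $x_1\le\varepsilon$, inequality (6.2) implies

$$(1+1/\delta)\,y_3+y(B)\ge2.$$

Thus $v(\mathcal H)\ge2$ in (b). Since $y_4\le1$, we get $v(\mathcal H)\ge1$ in (a).

*The fractional solution.* Set

$$(y_1,y_2,y_3)=(1,1,\varepsilon),\qquad(x_1,x_2,x_3)=(\varepsilon,1,\varepsilon).$$

In (a), set $(y_4,y_5)=(1,\delta)$. In (b), set $y_t=\delta$ for all $t\in B$. In both cases $y([4,T-1])=1$ and $y(B)=1+\delta$. For $t\in B$, set

$$x_t=\kappa y_t,\qquad\text{where }\kappa=\frac{1+\delta\varepsilon-\varepsilon}{1+\delta}.$$

We have $\varepsilon'<1/2<\kappa<1$. This point lies in $\mathcal P$, satisfies (6.1), and has the cost stated in the theorem. Since $d_{tT}\ge1$ for all $t$, it also satisfies the tighter forcing constraints $x_t\le\min\{C,d_{tT}\}y_t$ used by Leung, Magnanti and Vachani.

*Inequalities (f).* On periods $1,\dots,T-1$, the point is an average of integer schedules that meet the demands of those periods. Each schedule produces $\varepsilon$ in period 1 and 1 in period 2. It produces a full lot in period 3 with probability $\varepsilon$. It also produces a lot of size $\kappa$ in exactly one period $t\in[4,T-1]$, chosen with probability $y_t$. Hence (f) holds whenever $v\le T-1$.

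For $v=T$, every setup coefficient equals $r$. There are three cases.

- If $u\le2$, then $r=\varepsilon'$ and $N=3$. The term for period 1, or the term $I_1$, contributes at least $\varepsilon$. Since $x_t\ge ry_t$ for $t\ge2$, the left side is at least $\varepsilon+\varepsilon'(2+\delta)$. This is at least $3\varepsilon'$, because $\varepsilon\ge(1-\delta)\varepsilon'$.
- If $3\le u\le T-1$, then $r=\delta\varepsilon$ and $N\le3$. Hence $I_{u-1}\ge\varepsilon\ge rN$.
- If $u=T$, then $r=N=1$, and (f) follows from the constraints of $\mathcal P$.

This proves (a).

*Inequalities (g) in instance (b).* First suppose that $F$ contains a period $b\in B$. The variable $y_b$ does not appear in (g), so it suffices to show that raising $y_b$ to 1 puts the point in $\mathcal H$.

Consider the following random plan. Periods 1 and 2 produce $\varepsilon$ and 1. With probability $\varepsilon$, period 3 is set up and produces 1. Let $M\in\{\delta\varepsilon,1+\delta\varepsilon\}$ be the amount still to be produced. Period $b$ produces $M/(k+1)$. One of the other $k$ periods of $B$, chosen uniformly and independently, produces $kM/(k+1)$.

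Both of these lots are at most 1, and at least one occurs by period $T-1$. If period 3 is idle, each is at least $\delta\varepsilon$. The plan is therefore always feasible, and its mean is the required point.

Now suppose that $F\subseteq\{1,2,3\}$.

- If $|F|\le1$, then $\varphi(F)=|F|$ and $\rho_t(F)=1$ for all $t\notin F$. Inequality (g) follows from (3.3).
- If $|F|=2$, then $\varphi(F)=2$ and $\rho_t(F)=\varepsilon'$ for all $t\in B$. With $Q=[1,T]\setminus(F\cup R)$, inequality (g) reads $x(Q)+\sum_{t\in R}\rho_t(F)y_t\ge\varepsilon'$. The periods of $B$ alone contribute at least $\varepsilon'y(B)\ge\varepsilon'$.
- If $|F|=3$, then $\varphi(F)=d_{1T}$, and (g) is immediate.

This proves (b). Letting $k$ grow gives the final assertions, since a smaller factor in Theorem 4.1 would carry over to Theorem 6.1 and contradict (b). ■

The spreading of setups over $B$ in instance (b) is borrowed from the standard tight example for knapsack cover inequalities. Inequalities (f) cut off that example. The first three periods of our construction prevent them from doing so here.

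## 7. Conclusions

The pack inequalities describe the capacitated lot size polytope up to a doubling of the setup variables, for arbitrary capacities and storage bounds. Because production is unchanged, the guarantee survives any linear constraints on production quantities. The facets of Leung, Magnanti and Vachani give a factor 2 for one item of the basic model, but that guarantee can disappear when a second item competes for capacity. This suggests that inequalities intended for use in larger models should be assessed with the linking variables held fixed.

The results have limits. Theorem 6.1 compares two relaxations; it does not bound the distance from $v(\mathcal H)$ to the multi-item integer optimum. It also does not cover setup times, which place the setup variables in the linking constraints. Finally, we do not know the best constant in Theorem 4.2, or how far the full family of mixing inequalities reduces the factor in Theorem 4.1 when capacity is constant.
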